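# Dynamic Algorithms and Lower Bounds for Layout Density Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density rules constrain every $w\times w$ window of an $n\times n$ layout. In 1999, Kahng, Robins, Singh and Zelikovsky asked how quickly the densest and sparsest windows can be maintained as features are inserted and deleted. We give a deterministic data structure that maintains both extremal area densities, over all real window positions, to additive error $\epsilon$. Features are triangles or convex quadrilaterals with integer vertices, and do not overlap within any of a constant number of layers. A feature of diameter $\lambda$ is processed in worst-case time $(1+\lambda/w)\,\epsilon^{-1/2-o(1)}\log^{O(1)}n$, whereas a fixed dissection with the same guarantee updates on the order of $\epsilon^{-2}$ windows. Under the Online Matrix-Vector conjecture, the exponent $1/2$ is optimal on one layer, the factor $\lambda/w$ is also necessary on three layers, and exact maintenance in time $n^{1-\Omega(1)}$ is impossible. For at most $k$ axis-parallel rectangles, we maintain exact extremal windows with update time and space both $k^{1+o(1)}\log^{O(1)}n$. Exact update time $o(k)$ remains open. Our main tool is a way to add polynomials lazily to regions of a spatial hierarchy while still finding the maximum.

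**Keywords:** Layout verification, density control, floating windows, dynamic data structures, conditional lower bounds

## 1 Introduction

Chemical-mechanical polishing produces a flat wafer only if feature density varies little from one window of the layout to another. Kahng, Robins, Singh and Zelikovsky [11] formulated the resulting analysis and filling problems. Layouts, however, change during design: routers move wires, and iterated fill synthesis [4] repeatedly adds and removes geometries. The concluding section of [11] asks whether extremal windows can be maintained under such changes in time $o(n)$ or $o(k)$, where $k$ is the number of features.

The available approaches have the following limitations.

- *Recomputation* takes $O(k^2)$ time by the exact algorithm of [11]; see [19] for a practical exact method. Abrahamsen et al. [1] recently obtained $O(k^{3/2}\log k)$ time for the maximum overlap of a square with an orthogonal $k$-gon.
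- A *fixed $r$-dissection* needs $r=\Theta(1/\epsilon)$ to guarantee error $\epsilon$ [11, Theorem 2]. Even a small feature then lies in about $\epsilon^{-2}$ windows.
- For rectangles, one can work *row by row*, keeping a convex hull tree in the style of [16] for each row of window positions. Up to logarithmic factors, this takes time $1/\epsilon$ for a feature of size $O(w)$. Exact answers take time $n$, or time $k$ with quadratic space. We have not seen this method stated for layouts, but it is routine, and we regard it as the bound to beat.
- *Range-update structures* achieve square-root time when an update adds a constant to a box [12] [17], as happens for point masses. (For points and ball-shaped windows, see [9].) They rely on the fact that adding a constant does not move the maximizer of a subregion. A feature of positive area adds a nonconstant polynomial, which does move it.

We obtain three results. (i) For features of diameter $O(w)$, we reduce the time for additive error $\epsilon$ to $\epsilon^{-1/2-o(1)}\log^{O(1)}n$, and we allow edges at any angle (Theorem 8). (ii) For exact analysis of rectangles, we obtain almost linear update time in almost linear space (Theorem 10). (iii) Under the Online Matrix-Vector (OMv) conjecture, we prove that the exponent $1/2$ is optimal and that exact update time polynomially below $n$ is impossible (Theorem 11).

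Both algorithms rest on one principle (Theorem 3). A region stores a few supporting planes of the concave envelope of its values. Whatever low-degree polynomial is later added, these planes certify that only about the square root of the number of its subregions need be searched.

### Notation and Problem Formulation

- $n$ and $w<n$ are the integer sides of the layout region and of the window.
- A *feature* is a triangle or convex quadrilateral in $[0,n]^2$ with integer vertices and positive area. Rectangles are always axis-parallel.
- The layout has a constant number $\mu$ of *layers*. Features on the same layer have disjoint interiors. The setting of [11] is $\mu=1$.
- The window at *position* $(x,y)\in[0,n-w]^2$ is $[x,x+w]\times[y,y+w]$.
- The *density* $F(x,y)$ is the feature area in this window, summed over layers and divided by $w^2$.

> **Dynamic Extremal-Density Analysis.** Starting from the empty layout, process online insertions and deletions of features. After each one, report $\max F$ to within $\epsilon$, together with a window of density at least $\max F-\epsilon$. Do the same for the minimum.

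We describe only maximization, since our algorithms apply unchanged to $-F$. Running times refer to a word RAM, and logarithms are binary.

### Organization

Section 2 develops the pruning principle. Section 3 applies it to analysis with a prescribed accuracy, and Section 4 to exact analysis. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Pruning by Supporting Planes

**Definition:** A *cell* is a finite nonempty set $P$ with a *height* $h:P\to\mathbb Z$ and a *lift* $\phi:P\to\mathbb Z^D$, where $D$ is constant. Given a *tilt* $\theta\in\mathbb Q^D$, a *tilted query* returns a point $p$ maximizing
$$\mathrm{val}_\theta(p)=h(p)+\theta\cdot\phi(p),$$
together with $h(p)$.

Heights and lifts have $O(b)$ bits, and tilts have $b^{O(1)}$ bits. A *tag* is a function $\tau_0+\tau\cdot\phi$ with integer coefficients. Adding a tag to the height merely shifts the tilt by $\tau$, so a structure that answers tilted queries need not be rebuilt when a tag is added.

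### 2.1 Certificates and Probes

**Lemma 1** *Let $q\in\mathrm{conv}\,\phi(P)$ be a rational point of $O(b)$ bits. With $b^{O(1)}$ time and tilted queries, one can find $s_q\in\mathbb Q^D$ and a set $W_q$ of at most $D+1$ points of $P$ such that, for every $\theta$ and every $p\in P$,*
$$(\theta+s_q)\cdot(\phi(p)-q)\le 0\quad\Longrightarrow\quad \mathrm{val}_\theta(p)\le\max_{p'\in W_q}\mathrm{val}_\theta(p').$$

**Proof:** Consider the following linear program in $(s,z)$:
$$\text{minimize } z\quad\text{subject to}\quad z+s\cdot(\phi(p)-q)\ge h(p)\quad\text{for all }p\in P.$$
It is feasible, and it is bounded because $q\in\mathrm{conv}\,\phi(P)$. A query with tilt $-s$ finds a violated constraint if there is one.

We use the following form of the ellipsoid theorem [8, Theorem 6.4.9 and Lemma 6.5.15]. Suppose that a feasible, bounded linear program is given by an oracle returning violated constraints. Then optimal primal and basic dual solutions can be found in oracle time polynomial in the dimension and in the bit lengths of the objective and of one constraint. The dual solution is supported on constraints returned by the oracle.

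Let $(s_q,z)$ be the primal solution and $W_q$ the support of the dual solution $\xi\ge0$. Then $\sum\xi_{p'}=1$, $\sum\xi_{p'}\phi(p')=q$ and $\sum\xi_{p'}h(p')=z$. For a point $p$ satisfying the hypothesis,
$$\mathrm{val}_\theta(p)\le z+\theta\cdot q+(\theta+s_q)\cdot(\phi(p)-q)\le z+\theta\cdot q=\sum_{p'\in W_q}\xi_{p'}\,\mathrm{val}_\theta(p').\qquad\square$$

We next choose the points $q$ without knowing the tilt. The construction uses the familiar ideas of sampled centerpoints [5] and weak nets [3].

**Lemma 2** *Given $y_1,\dots,y_m\in\mathbb Z^D$ of $O(b)$ bits, one can find in time $(mb)^{O(1)}$ a set of $m^{O(1)}$ points in their convex hull, called probes, each of $O(b)$ bits, with the following property. For every nonempty $A\subseteq\{1,\dots,m\}$ there is a probe $q$ such that every closed halfspace containing $q$ contains $y_i$ for at least $|A|/(2D+2)$ indices $i\in A$.*

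**Proof:** By the Vapnik–Chervonenkis theorem [18], there is a constant $a=a(D)$ such that every $A$ has a sample of $a$ indices, with repetitions, that estimates the fraction of $A$ in every closed halfspace to within $1/(2D+2)$.

For each of the $m^a$ possible samples, intersect the convex hulls of all its subsamples of size greater than $aD/(D+1)$. Any $D+1$ such subsamples share an element, so the intersection is nonempty by Helly's theorem. A linear program of constant size finds a point $q$ in it, which we take as a probe.

A closed halfspace containing $q$ contains at least $a/(D+1)$ sample points, since otherwise its complement would contain one of the hulls. Subtracting the sampling error gives the claim. $\square$

### 2.2 Merging Cells

A function is *mixed* on a set if it takes both a positive and a nonpositive value there.

**Definition:** A partition of a cell has *crossing number* $\kappa$ if, for every affine function $\psi$ on $\mathbb R^D$, one can list at most $\kappa$ parts that include all parts on which $\psi\circ\phi$ is mixed. The listing must take time polynomial in the number of parts and the bit lengths.

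**Theorem 3** *Let a cell $P$ be partitioned into at most $m$ parts, $m\ge2$, with crossing number $\kappa$, and let a point $p_i$ of each part be known. With $(mb)^{O(1)}$ time and tilted queries to the parts, one can build a summary of $P$ of size $(mb)^{O(1)}$. The summary reduces any tilted query on $P$ to $O(\kappa\log m)$ queries to the parts with the same tilt, plus $(mb)^{O(1)}$ time.*

**Proof:** Apply Lemma 2 to the points $\phi(p_i)$, and Lemma 1 to every probe. During this construction, answer queries on $P$ by querying all parts. The summary stores every $q$, $s_q$ and $W_q$, with the heights of the points of $W_q$. Later queries are answered by the following form of prune-and-search [14].

> **ALG1: Tilted Query**
>
> (1) For each probe $q$, let $\psi_q(y)=(\theta+s_q)\cdot(y-q)$. Let $A$ contain the indices of all parts.
>
> (2) While $A\ne\emptyset$, select the probe $q$ for which the most indices $i\in A$ satisfy $\psi_q(\phi(p_i))\le0$, and remove those indices from $A$.
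>
> (3) For each selected $q$, query the at most $\kappa$ parts listed for $\psi_q$.
>
> (4) Output the best point among these answers and the sets $W_q$ of the selected probes.

The set $\{\psi_q\le0\}$ is either a closed halfspace containing $q$ or all of $\mathbb R^D$. By Lemma 2, each iteration of (2) removes a constant fraction of $A$. Hence $O(\log m)$ probes are selected.

Suppose that part $i$ is not queried, and let $q$ be the probe that removed $i$. The function $\psi_q\circ\phi$ is nonpositive at $p_i$ and is not mixed on the part, so it is nonpositive on the whole part. By Lemma 1, no point of the part is better than the best point of $W_q$. $\square$

We will apply Theorem 3 recursively. Bit lengths do not compound: a summary is computed from heights and lifts of $O(b)$ bits, and a tilt passed from parent to child changes only by an integer tag.

The following consequence is not needed later, but shows that the principle is not specific to layouts.

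**Corollary 4** *Fix $d\ge2$ and $\gamma>0$. A set of $N$ points of $\mathbb Z^d$ with integer weights can be stored in space $Nb^{O(1)}$ so that two operations take worst-case time $N^{1-1/d+\gamma}b^{O(1)}$: adding an integer affine function to the weights in a simplex, and finding the maximum weight in a simplex. Here $b$ bounds the bit length of all coordinates, and of the sum of the absolute values of all initial weights and coefficients.*

**Proof:** Matoušek's partition theorem [13] splits the points into at most $m$ parts of size at most $4N/m$. The parts are enclosed in simplices, of which any hyperplane crosses $O(m^{1-1/d})$. Recurse with a large constant $m$, storing a tag on each tree edge and a summary at each node. The time for a tilted query satisfies
$$Q(N)\le O(m^{1-1/d}\log m)\,Q(4N/m)+b^{O(1)}.$$
An operation recurses into the parts crossed by the hyperplanes bounding its range, and tags or queries the other parts inside the range. An update then rebuilds the summary. Thus its time satisfies $T(N)\le O(m^{1-1/d})\,T(4N/m)+b^{O(1)}Q(N)$. For large enough $m$, both recurrences have the stated solution. $\square$

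## 3 Dynamic Analysis with Prescribed Accuracy

Let $0<\epsilon<1/4$. Let $L\ge2$ be the least integer such that
$$t=2^L\quad\text{and}\quad r=t^L\quad\text{satisfy}\quad r^2\ge12\mu/\epsilon .$$
Then $L=O(\sqrt{\log(1/\epsilon)})$ and $r=O(t^2\epsilon^{-1/2})$. Put $b=\log(nr)$. We write $\Lambda$ for any factor of the form $2^{O(L\log L)}\log^{O(1)}n$. Such a factor absorbs both $(tb)^{O(1)}$ and $(O(\log t))^L$.

### 3.1 Sampling and Flattening

Divide the position square $[0,n-w]^2$ into $2^a\times2^a$ equal *blocks*, with $a\ge0$ least such that their side is at most $w$. Either there is only one block, or the side exceeds $w/2$.

Within a block, use coordinates in which it is $[0,r^2]^2$. Its *samples* are the integer points of $[0,r^2)^2$. Group them into an $r\times r$ array of *tiles*, each with $r\times r$ samples.

The overlap area of two translating convex polygons is piecewise quadratic [15]. Its formula changes only where a vertex of one polygon crosses the line of an edge of the other. Hence, for each feature $R$, there are $O(1)$ lines such that the contribution of $R$ to $F$ is a polynomial of degree at most two on every face of their arrangement. All coefficients are rationals of $O(b)$ bits.

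Multiply these polynomials by $S=6\mu n^2r^6$ and round their coefficients to nearest integers. Call the resulting function $G_R$. If no window of the block meets the boundary of $R$, the contribution is identically $0$ or $1$, and we take $G_R$ to be the constant $0$ or $S$. Let $G=\sum_RG_R$.

For a function $f$ on samples, define its *flattening* by
$$f^\flat(x,y)=f(x,y_0)+f(x_0,y)-f(x_0,y_0),$$
where $(x_0,y_0)$ is the bottom-left sample of the tile containing $(x,y)$. This is Boolean-sum interpolation [7]. It makes the two coordinates independent within a tile, as they are in the cells of Overmars and Yap [17].

**Lemma 5** *Let $p$ maximize $G^\flat$ over the samples of all blocks. Then $F(p)\ge\max F-\epsilon$ and $|G^\flat(p)/S-\max F|\le\epsilon$.*

**Proof:** There are three sources of error.

*Rounding.* Each of six coefficients changes by at most $1/2$, so a feature contributes error at most $3r^4$ to $G$. Features have area at least $1/2$, so there are at most $2\mu n^2$ of them. Thus $|G/S-F|\le1/r^2$, and $|G^\flat/S-F^\flat|\le3/r^2$.

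*Flattening.* Shifting an interval adds a segment at one end and removes one at the other. Taking the product over both axes shows that $w^2(F-F^\flat)$ is a sum of the feature areas in four rectangles, two with each sign. Their sides are at most $w/r$ in layout units, so $|F-F^\flat|\le2\mu/r^2$. Hence $|G^\flat/S-F|\le5\mu/r^2$ at every sample.

*Sampling.* Every position is within $w/r^2$ layout units of a sample in each coordinate. Their densities differ by at most $2\mu/r^2$.

It follows that $F(p)\ge\max F-12\mu/r^2$ and $|G^\flat(p)/S-\max F|\le7\mu/r^2$. $\square$

A block has $r^2$ tiles, and one feature can move the maximizer in all of them. We must therefore locate the best tile while inspecting only about $r$.

### 3.2 Crossing Numbers of Dissections

**Lemma 6** *A polynomial $\psi(x,y)$ of degree at most two is mixed on $O(t)$ closed rectangles of any $t\times t$ rectilinear grid, uniform or not. These rectangles can be listed in polynomial time.*

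**Proof:** If $\psi$ is mixed on the boundary of a rectangle, then it is mixed on one of the sides. That side contains a boundary point of $\{\psi>0\}$ relative to its grid line. Each grid line has at most two such points, and each point lies in at most four rectangles. This accounts for $O(t)$ rectangles.

In any other mixed rectangle, $\psi$ has an interior extremum whose value is not attained on the boundary. This is the only critical point of $\psi$, since otherwise $\psi$ would be constant on a line through it. So there is at most one such rectangle.

To test a rectangle, evaluate $\psi$ at its corners and at the critical points of its sides and interior. $\square$

Flattening is linear and fixes $1,x,y,x^2$ and $y^2$. We give the samples of a block the lift
$$\phi(x,y)=\big(x,\ y,\ x^2,\ y^2,\ (xy)^\flat\big),\qquad (xy)^\flat=xy-(x-x_0)(y-y_0).$$
The affine functions of $\phi$ are exactly the flattenings of polynomials of degree at most two.

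**Lemma 7** *Partition a square of tiles into $t\times t$ equal squares of tiles. With the lift $\phi$, this partition has crossing number $O(t)$.*

**Proof:** Consider $\psi^\flat$. Let $\alpha$ be the coefficient of $xy$ in $\psi$, and put $\delta=|\alpha|r^2$. Then $|\psi^\flat-\psi|\le\delta$.

The parts have some side $\ell\ge r$. For a part $C$, let $C^*$ be the closed square of side $3\ell$ formed by $C$ and its eight neighbors in the grid extended by one square on each side. List $C$ if $\psi-\delta$ or $\psi+\delta$ is mixed on $C^*$. A function mixed on $C^*$ is mixed on one of its nine closed squares, so Lemma 6 shows that $O(t)$ parts are listed.

If $C$ is not listed, one of three conditions holds throughout $C^*$.

1. $\psi>\delta$. Then $\psi^\flat>0$ on $C$.
2. $\psi\le-\delta$. Then $\psi^\flat\le0$ on $C$.
3. $-\delta<\psi\le\delta$. Then $\delta>0$, and the alternating sum of $\psi$ over the corners of $C^*$ has absolute value at most $4\delta$. But this absolute value equals $9\ell^2|\alpha|\ge9\delta$, a contradiction. $\square$

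### 3.3 The Multilevel Data Structure

**Theorem 8** *Dynamic Extremal-Density Analysis has a deterministic solution that inserts or deletes a feature of diameter $\lambda$, and reports the new answers, in worst-case time*
$$\Big(1+\frac\lambda w\Big)\,\epsilon^{-1/2}\;2^{O\left(\sqrt{\log(1/\epsilon)}\,\log\log(1/\epsilon)\right)}\log^{O(1)}n .$$
*Initialization takes time $\epsilon^{-1-o(1)}\log^{O(1)}n$.*

**Proof:** By Lemma 5, it suffices to maintain the exact maximum of $G^\flat$. We first treat one block.

*Structure.* We use two kinds of complete trees with $L$ levels below the root. Every edge carries a tag, and every internal node stores a summary from Theorem 3. The height of a sample at a node is its height at the child containing it, plus the value of the tag on the connecting edge.

- A *line tree* is a $t$-ary tree on $r$ consecutive samples of a row or column, with lift $(x,x^2)$. Each leaf stores an integer height. A univariate quadratic is mixed on at most two of any family of disjoint intervals, so the crossing number is $O(1)$.
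- The *block tree* splits the block repeatedly into $t\times t$ squares, with lift $\phi$. Its leaves are the tiles. A tile stores two line trees, with root heights $U(x)$ and $V(y)$, and an integer $z$. Its height is $U(x)+V(y)-z$.

The invariant is that the height at the root of the block tree equals $G^\flat$.

*Queries.* By Theorem 3, a tilted query on any node of a line tree costs $(O(\log t))^L(tb)^{O(1)}\le\Lambda$. On a tile,
$$\theta\cdot\phi=\big[(\theta_1+\theta_5y_0)x+\theta_3x^2\big]+\big[(\theta_2+\theta_5x_0)y+\theta_4y^2\big]-\theta_5x_0y_0 .$$
A tile query therefore reduces to one query on each of its line trees.

Let $Q_j$ be the query time $j$ levels above the tiles. Theorem 3 and Lemma 7 give
$$Q_0\le\Lambda,\qquad Q_j\le O(t\log t)\,Q_{j-1}+(tb)^{O(1)},$$
and hence $Q_j\le t^j\Lambda$.

*Updates.* To insert or delete $R$, run the following procedure at the root with $g=G_R$ or $g=-G_R$. On a row or column, the role of the $O(1)$ lines of $g$ is played by $O(1)$ breakpoints.

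> **ALG2: Add $g$ at a Node**
>
> (1) At a leaf of a line tree, add the value of $g$ and return.
>
> (2) At a tile, add $g(\cdot,y_0)$ and $g(x_0,\cdot)$ to its line trees, add $g(x_0,y_0)$ to $z$, and return.
>
> (3) Recurse on every child whose closed square or interval meets a line or breakpoint of $g$.
>
> (4) On every other child, $g$ is a single polynomial $f$. Add $f$ to the child's tag in a line tree, or $f^\flat$ in the block tree.
>
> (5) Rebuild the summary of the node.

Flattening is linear and acts on each tile separately, so the root height increases by exactly $g^\flat$. The heights at unvisited nodes do not change, and their summaries remain valid. A deletion cancels exactly the contributions of the corresponding insertion. Thus all tags and heights have $O(b)$ bits.

In a line tree, ALG2 visits $O(1)$ nodes per level and costs $\Lambda$. In the block tree, it visits $O(t^{L-j})$ nodes at level $j$, because a line meets that many squares. Each visit costs at most $t^j\Lambda$, including the rebuilding. The total is $t^L\Lambda=r\Lambda$. One more query, with zero tilt, finds the maximum of the block.

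*Several blocks.* Place a quadtree over the blocks, with constant tags on its edges and a maximizer and its value at each node. An update descends only into squares containing a position whose window meets the boundary of $R$. On every other square, $G_R$ is constant and is added to a tag. There are $O(\log n)$ levels, with $O(1+\lambda/w)$ visited squares on each. The update time is therefore $(1+\lambda/w)\,r\Lambda$, as claimed.

*Initialization.* An empty block has only $r$ distinct line trees, so it can be built in time $r^2\Lambda$. All blocks initially share this structure, and a shared node is copied when an update first modifies it. Quadtree nodes are created on demand. $\square$

## 4 Exact Analysis in Almost Linear Space

We now restrict features to rectangles and positions to integer points. For area this loses nothing, since $F$ is bilinear on every unit square. We also treat *perimeter*, meaning the total length of rectangle boundaries in the closed window.

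### 4.1 Cells Without Corners

An *atom* $e$ is a function $f_e(x,y)\,[x\ge x_e]\,[y\ge y_e]$, where $f_e$ is an integer combination of $1,x,y,xy$ and brackets denote indicators. We have
$$\big|[c,d]\cap[x,x+w]\big|=(x+w-c)_+-(x+w-d)_+-(x-c)_++(x-d)_+ .$$
On integers, also $[x\le c\le x+w]=[x\ge c-w]-[x\ge c+1]$. Thus the area or perimeter contributed by a rectangle is a sum of $O(1)$ atoms. We raise negative thresholds to zero and discard atoms with a threshold above $n-w$.

Let $\Phi$ be the sum of all atoms. Let $\sigma_{x,y}$ be the sum of the polynomials $f_e$ with $x_e\le x$ and $y_e\le y$, so that $\Phi(x,y)=\sigma_{x,y}(x,y)$. A two-dimensional dyadic range tree supplies $\sigma_{x,y}$, and counts the corners $(x_e,y_e)$ in any box. It takes $\log^{O(1)}n$ time per operation and $k\log^{O(1)}n$ space.

The thresholds cut each axis into $O(k)$ *elementary intervals* of integers, with a new interval starting at each threshold. Let $I$ and $J$ be runs of consecutive elementary intervals, starting at $x_0$ and $y_0$. We make $I\times J$ a cell with lift $(x,y,xy)$ and height
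$$h_{I\times J}=\Phi-\sigma_{x_0,y_0}.$$
This height is unaffected by an atom with $x_e\notin I$ and $y_e\notin J$. Indeed, on the cell such an atom contributes either $f_e$ to both terms or nothing to either.

Call the cell *plain* if no atom has both $x_e\in I\setminus\{x_0\}$ and $y_e\in J\setminus\{y_0\}$. The next lemma uses the batching idea of Abrahamsen et al. [1].

**Lemma 9** *A plain cell with at most $\ell$ elementary intervals on each side answers a tilted query in time $\ell\log^{O(1)}n$, without a summary.*

**Proof:** In a plain cell, $\sigma_{x,y}=\sigma_{x,y_0}+\sigma_{x_0,y}-\sigma_{x_0,y_0}$. Therefore
$$\mathrm{val}_\theta(x,y)=A_0(x)+yA_1(x)+B_0(y)+xB_1(y),$$
where the four functions can be evaluated from the range tree. The objective is bilinear on each product of elementary intervals, so only the $O(\ell)$ interval endpoints on each axis matter.

For fixed $x$, the best $y$ corresponds to an extreme point of $\{(B_0(y),B_1(y),y)\}$ in direction $(1,x,A_1(x))$. In three dimensions, extreme-point queries take $O(\log\ell)$ arithmetic operations after $O(\ell\log\ell)$ preprocessing [6]. We make one query for each $x$. $\square$

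### 4.2 A Dynamic Hierarchy of Cells

**Theorem 10** *Suppose that at most $k$ rectangles are present at any time, with $k$ given. An exact extremal window for area, or for perimeter over integer positions, can be maintained deterministically with worst-case update time and space both*
$$k\cdot2^{O(\sqrt{\log k}\,\log\log k)}\log^{O(1)}n .$$

**Proof:** We may assume $4\le k=O(n^2)$. In this proof take $b=\log n$ and $t=2^{\lceil\sqrt{\log k}\rceil}$. Keep the elementary intervals of each axis as the leaves of a $(t,2t)$-tree. Pad both trees above their roots with unary nodes to a common depth $L=\log_tk+O(1)$. Define $\Lambda$ as before, using this $L$.

A *level-$j$ cell* is the product of two nodes that lie $j$ levels above the leaves. Its children are the products of their children. By Lemma 6, this partition has crossing number $O(t)$. The tag from a cell to a child is a difference of two polynomials $\sigma$, and is computed when needed.

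We store summaries only for cells that are not plain, in a dictionary. Cells of level zero are plain. Each atom corner lies in one cell per level, so there are $O(kL)$ summaries and the space is $k\Lambda$.

A query uses Lemma 9 on a plain cell and ALG1 otherwise. Its cost at level $j$ satisfies
$$Q_j\le\max\big\{(2t)^jb^{O(1)},\ O(t\log t)\,Q_{j-1}+(tb)^{O(1)}\big\},$$
so $Q_j\le t^j\Lambda$. One query at the root, tilted by $\sigma_{0,0}$, maximizes $\Phi$.

Inserting or deleting an atom splits at most one elementary interval, or merges at most two, on each axis. Call a node *touched* if its interval contains the atom's threshold, or if its interval or its division among children changes. Standard rebalancing touches $O(1)$ nodes per level.

A cell with neither factor touched keeps its height, its partition and its status as plain or not plain. Its summary therefore remains valid. There are $O(1+k/t^j)$ other cells at level $j$. We discard their old summaries and, in increasing order of $j$, build summaries for those that are not plain. Each costs at most $t^j\Lambda$. Since $t^L\le kt^{O(1)}$, the total is $k\Lambda$. $\square$

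## 5 Lower Bounds

The OMv conjecture [10] states that no bounded-error randomized algorithm multiplies an $N\times N$ Boolean matrix by $N$ online vectors in total time $O(N^{3-\gamma})$, for any $\gamma>0$. Henzinger et al. [10] show that it implies the same bound for computing the Boolean products $u^TMv$ of $N$ online pairs $(u,v)$, even after polynomial preprocessing. They deduce hardness for maintaining the maximum of a matrix under row and column increments. We realize that reduction geometrically.

Take $n=w+N-1$ with $w>N+1$, so that positions range over $[0,N-1]^2$. Define
$$T_i=[i,i+1]\cup[i+w-1,i+w]\quad(0\le i<N),\qquad E=[N,w-1].$$
These sets have disjoint interiors. Every interval $[x,x+w]$ with $0\le x\le N-1$ contains $E$, and for integer $x$,
$$\big|T_i\cap[x,x+w]\big|=1+[x=i].\tag{1}$$

### 5.1 Optimality of the Accuracy Tradeoff

**Theorem 11** *Assume the OMv conjecture and fix $\gamma>0$. Even with randomization, amortization and $n^{O(1)}$ preprocessing, neither the maximum nor the minimum area density can be maintained in any of the following ways:*

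*(a) to within $\epsilon$ in update time $\epsilon^{-1/2+\gamma}\log^{O(1)}n$, or exactly in update time $O(n^{1-\gamma})$, on one layer of unit squares with $n<2w$;*

*(b) to within $\epsilon$ in update time $\big((n/w)\,\epsilon^{-1/2}\big)^{1-\gamma}\log^{O(1)}n$, on three layers of rectangles with $n/w=\Theta(\epsilon^{-\rho})$, for any prescribed constant $\rho>0$.*

**Proof:** (a) Put $w=2N+2$ and $\epsilon=1/(3w^2)$. Let $M$ have row sums $R_i$, column sums $C_j$ and $|M|$ ones. Define
$$\alpha_i=N-R_i+u_i,\qquad\beta_j=N-C_j+v_j .$$
These numbers lie between $0$ and $N+1=|E|$. Fill the following nonoverlapping sets with unit squares:

- $T_i\times T_j$, whenever $M_{ij}=1$;
- $T_i\times[N,N+\alpha_i]$, for every $i$;
- $[N,N+\beta_j]\times T_j$, for every $j$.

By (1), the window at an integer position $(x,y)$ contains area
$$\big(|M|+R_x+C_y+M_{xy}\big)+\Big(\sum_i\alpha_i+\alpha_x\Big)+\Big(\sum_j\beta_j+\beta_y\Big)=c+M_{xy}+u_x+v_y,$$
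where $c=|M|+\sum\alpha_i+\sum\beta_j+2N$ is known. The maximum is attained at an integer position. It equals $c+3$ if $u^TMv=1$, and is at most $c+2$ otherwise. Density error $\epsilon$ distinguishes these cases.

Building the layout takes $O(N^2)$ updates, and each new pair $(u,v)$ takes $O(N)$. Both $n$ and $\epsilon^{-1/2}$ are $\Theta(N)$, so either update time in (a) contradicts the conjecture.

(b) Keep $w$ and $\epsilon$, and put $K=\lceil\epsilon^{-\rho}\rceil$ and $n=4wK$. Divide a $KN\times KN$ matrix into $N\times N$ submatrices $M^{IJ}$, where $0\le I,J<K$. Divide the vectors correspondingly.

On the first layer, place at offset $(4wI,4wJ)$ the construction of (a) for $M^{IJ}$ with zero vectors. Add $|M^{IJ}|$ unit squares in its copy of $E\times E$. At local integer position $(x,y)$, this layer contributes $2N^2+2N+M^{IJ}_{xy}$.

On the second layer, run vertical wires across the whole layout. They lie over $4wI+T_i$ when $u^I_i=1$, and over $4wI+[N+i,N+i+1]$ when $u^I_i=0$. They contribute $w(N+u^I_x)$. The third layer encodes $v$ in the same way with horizontal wires.

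The horizontal extent of a window meets at most one interval $4wI+[0,w+N-1]$. Sliding its position into $4wI+[0,N-1]$ can only enlarge that intersection, and leaves the contribution of the third layer unchanged. The same holds vertically. Hence the maximum area is a known constant plus
$$\max_{I,J,x,y}\big(M^{IJ}_{xy}+wu^I_x+wv^J_y\big).$$
This equals $2w+1$ exactly when $u^TMv=1$. The construction takes $O((KN)^2)$ updates, and each vector pair takes $O(KN)$. Since $KN=\Theta((n/w)\epsilon^{-1/2})$, and any matrix can be padded by a constant factor to such a size, (b) follows.

For the minimum, complement each layer, using unit squares or unit-width wires as appropriate. This replaces $F$ by $\mu-F$ and preserves the bounds on the number of updates. $\square$

### 5.2 Dependence on the Number of Rectangles

**Theorem 12** *Suppose that the exact maximum area density of $O(k)$ rectangles on one layer, with $n=k^{O(1)}$, can be maintained in amortized time $T(k)$, initialization included. Then 3SUM on $k$ polynomially bounded integers can be solved in time $O(k\,T(k))$.*

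**Proof:** After the usual shifting and doubling, we are given nonempty sets $X,Y,Z$ of even integers in $[0,N-1]$. We must decide whether $x-y=z$ has a solution in $X\times Y\times Z$. Put $B=5N^2$, $w=2N+B+1$ and $n=w+N-1$. Insert

- the square $[w,n]^2$;
- $T_i\times[N,N+B-i^2/2]$, for $i\in X$;
- $[N,N+B-j^2/2]\times T_j$, for $j\in Y$.

For each $z\in Z$ in turn, temporarily insert $[w,n]\times[N+B,N+B+z]$ and $[N+B,N+B+z]\times[0,N-1]$, omitting them if $z=0$. No two features overlap. Up to a known constant, the area at an integer position is
$$xy+z(x-y)+[x\in X]\,(B-x^2/2)+[y\in Y]\,(B-y^2/2).$$
Outside $X\times Y$ this is at most $7N^2$. On $X\times Y$ it equals $2B+z^2/2-(x-y-z)^2/2$, which is at least $8N^2$. The maximum is therefore $2B+z^2/2$ exactly when $z\in X-Y$. $\square$

Since 3SUM is now known to be truly subquadratic [2], Theorem 12 does not match Theorem 10. It does show that update time $O(k^{0.92})$ would improve on the $O(k^{1.921})$ algorithm of [20], the fastest for 3SUM that we know of.

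## 6 Conclusions and Future Directions

Under the OMv conjecture, maintaining extremal area densities to additive error $\epsilon$ takes time $\epsilon^{-1/2\pm o(1)}$ for features of diameter $O(w)$, up to factors polylogarithmic in $n$. Under the same conjecture, the $o(n)$ bound sought in [11] cannot be achieved with a polynomial saving. The algorithms have not been implemented, and their subpolynomial factors are large. Remaining questions include:

- whether exact update time $o(k)$ is possible;
- what the optimal dependence on $\lambda/w$ is on a single layer, where long wires cannot cross; and
- whether a simpler summary can reduce the overhead to a polylogarithmic factor.
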